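\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\ARE}{ARE}
\DeclareMathOperator{\KL}{KL}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\K}{\mathcal K}
\newcommand{\Ex}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\ig}{\mathrm{ig}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Error Rates and Minimax Rules for Weibull Mixtures with Informative Missing Labels and Nonregular Decision Boundaries}
\author{Claude}
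\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the expected error rate of a classifier trained on a partially classified sample from a two-component Weibull mixture, with label missingness depending on the log-posterior odds. Wu, Wang and McLachlan expanded this error rate under two restrictions: stable simple decision boundaries, and moment conditions on the estimator. We remove both. For the unconstrained likelihood estimators, a single integral gives the excess over the Bayes error with relative error $O\{n^{-1/2}(\log n)^{7/2}\}$, up to a term smaller than every power of $n$, uniformly on compact sets of mixtures with distinct components. At each such mixture the excess has one of five orders: $n^{-3/4}$, $n^{-1}\log^2n$, $n^{-1}$, $\exp(-cn^{1/3})$ or $\exp(-cn)$. We find the constants in the first three cases and the exact exponent in the fourth. In the first three cases we also determine the local asymptotic minimax error over all sample rules. The plug-in rule fails to attain it precisely where two boundaries merge, and one corrected rule attains it in all three cases.
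\end{abstract}

\section{Introduction}\label{sec:intro}

We study classification from a positive feature whose two class-conditional distributions are Weibull. The training sample is partially classified, and the probability that a label is missing depends on how uncertain the classification is. \citet{ahfock2020} showed for Gaussian classes that modelling such a mechanism can give a smaller error rate than using a completely classified sample. \citet{wu2026} developed the Weibull theory. By their Theorem~2, the expected error rate of the plug-in rule exceeds the Bayes error by
\begin{equation}\label{eq:source}
 \frac1{4n}\sum_j\frac{p_Y(y_j)}{|\delta_y(y_j)|}\,g(y_j)^\top Vg(y_j)+o(n^{-1}).
\end{equation}
Here $p_Y$ is the feature density, the $y_j$ are the roots of the log-posterior odds $\delta$, $g$ is the parameter gradient of $\delta$, and $V$ is the asymptotic covariance of the estimator. The theorem requires a nonconstant Bayes' rule with simple roots whose number is locally constant in the parameter. It also assumes that the normalised estimation error is asymptotically normal and has a bounded moment of order greater than two. Nonregular configurations are left open there.

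Expansions of this type go back to \citet{efron1975} and \citet{oneill1980}. \citet{setoudeh2026} give a multiclass version under nonvanishing-gradient, transversality and moment conditions. The closest nonregular result is due to \citet{zhou2026}, who treat exponential mixtures. They find the $n^{-1}$ coefficient when the threshold is at or near the endpoint of the support, obtain $o(n^{-1})$ for the other constant rules, and verify the moment conditions for an estimator constrained to a compact set. Margin conditions give orders of convergence without exact constants \citep{audibert2007}. In particular, when only the class probability is unknown, \citet{jiao2011} obtain the minimax order $n^{-(1+\alpha)/2}$ under margin exponent $\alpha$, and note that a double root corresponds to $\alpha=1/2$.

Estimating two Weibull shapes produces effects that are absent from the exponential model. Two boundaries can merge, and the coefficient in \eqref{eq:source} diverges as they do so. Moreover, when the true shapes are equal, an arbitrarily small difference between the estimated shapes can create a spurious boundary near the origin.

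We make three contributions. First, Theorem~\ref{thm:uniform} replaces \eqref{eq:source} by an approximation with an explicit relative error. It needs no assumption on the boundaries and none on the behaviour of the likelihood estimators, and it is uniform across all changes of configuration. Second, Theorem~\ref{thm:rates} gives the rate at every mixture with distinct components. It shows that the spurious boundary can multiply the excess error by a factor of order $\log^2n$, or slow exponential decay to $\exp(-cn^{1/3})$. Third, Theorem~\ref{thm:minimax} gives sharp lower bounds for all sample rules. At a double root, substituting an efficient estimator into Bayes' rule is not locally minimax, and we construct a rule that is.

\section{The Weibull mixture and its boundary configurations}\label{sec:model}

\subsection{Model and Bayes' rule}

We follow the notation of \citet{wu2026}. The label $Z\in\{1,2\}$ has probabilities $\pi_1,\pi_2>0$. Given $Z=i$, the feature $Y$ has density
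\[
 f_i(y)=k_iy^{-1}r_i(y)e^{-r_i(y)},\qquad r_i(y)=(y/\lambda_i)^{k_i},\qquad y>0,
\]
and $p_Y=\pi_1f_1+\pi_2f_2$. Put $\rho=\log(\pi_1/\pi_2)$, $\alpha_i=\log\lambda_i$ and $\nu_i=\log k_i$. The fitted model is one of two. \emph{Model U} has $\theta=(\rho,\alpha_1,\nu_1,\alpha_2,\nu_2)^\top\in\R^5$, and its true shapes may or may not be equal. \emph{Model C} imposes $\nu_1=\nu_2=\nu$ and has $\theta=(\rho,\alpha_1,\alpha_2,\nu)^\top\in\R^4$. In either model the true parameter lies in the open set $\Theta_0$ on which $(k_1,\lambda_1)\ne(k_2,\lambda_2)$.

Bayes' rule selects class 1 where
\[
 \delta(y;\theta)=\log\frac{\pi_1f_1(y)}{\pi_2f_2(y)}
 =\rho+\nu_1-\nu_2+\log r_1-\log r_2-r_1+r_2
\]
is positive. In model U the gradient $g=\partial\delta/\partial\theta$ is
\begin{equation}\label{eq:g}
 g=\bigl(1,\ k_1(r_1-1),\ 1+(1-r_1)\log r_1,\ k_2(1-r_2),\ -1-(1-r_2)\log r_2\bigr)^\top.
\end{equation}
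In model C the two shape entries are replaced by their sum.

\subsection{Boundary configurations}

If $k_1=k_2=k$, then $\delta(y)=A+By^k$, where $A=\rho+k(\alpha_2-\alpha_1)$ and $B=\lambda_2^{-k}-\lambda_1^{-k}$. On $\Theta_0$ we have $B\ne0$. If $k_1\ne k_2$, then $\delta$ has exactly one stationary point $y_\star$, its second derivative there is nonzero, and $(k_1-k_2)\delta(y)\to-\infty$ at both ends of the support \citep[Proposition~1 and its proof]{wu2026}. Every $\theta\in\Theta_0$ therefore has exactly one of four configurations.
\begin{description}
\item[Simple.] Either $k_1=k_2$ and $AB<0$, or $k_1\ne k_2$ and $\delta$ has two simple roots.
\item[Tangent.] $k_1\ne k_2$ and $\delta(y_\star)=0$.
\item[Endpoint.] $k_1=k_2$ and $A=0$. This forces $\pi_1\ne\pi_2$.
\item[Separated.] Either $k_1=k_2$ and $AB>0$, or $k_1\ne k_2$ and $\delta$ has no root.
\end{description}
The hypotheses of \eqref{eq:source} allow only the simple configuration, and in model U they also require $k_1\ne k_2$.

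\section{Estimation under the label-missingness model}\label{sec:estimation}

\subsection{Likelihoods and information}

Let $M=1$ indicate a missing label. We assume that $M\perp Z\mid Y$ and that $q(y)=\Pr(M=1\mid Y=y)$ satisfies
\[
 \logit q(y)=\eta(y)=\xi_0+\xi_1\delta(y;\theta)^2,\qquad \xi=(\xi_0,\xi_1)^\top\in\R^2.
\]
The sample consists of independent observations $O_1,\dots,O_n$. Each of the three estimators of \citet{wu2026} maximises $\ell(\beta)=\sum_j\log m_\beta(O_j)$ for a family of densities $m_\beta$, $\beta\in\R^d$.
\begin{itemize}
\item For the completely classified estimator, $s=\CC$, we have $\beta=\theta$ and $m_\beta=\pi_zf_z(y)$.
\item For the full-likelihood estimator, $s=\full$, we have $\beta=(\theta,\xi)$. The density is $\{1-q(y)\}\pi_zf_z(y)$ for a labelled observation and $q(y)p_Y(y)$ for an unlabelled one.
\item For the estimator that ignores the mechanism, $s=\ig$, we have $\beta=\theta$. The density is the preceding one with $q$ held at the data-generating function. The maximiser does not depend on that function.
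\end{itemize}
We take $\wh\beta$ to be any measurable global maximiser over $\R^d$. It is defined arbitrarily when no maximiser exists.

Let $\I_s$ be the Fisher information of the family, and let $V_s$ be the $\theta$ block of $\I_s^{-1}$. In the notation of \citet[Lemma~1 and Theorem~1]{wu2026}, $V_s=\J_s^{-1}$, where $\J_{\ig}=\J_{\CC}-\J_{\mathrm{lost}}$ and $\J_{\full}=\J_{\ig}+\J_{\mathrm{miss}}^{\mathrm{adj}}$. The asymptotic variance of the estimated log-posterior odds is
\[
 \sigma_s^2(y)=g(y)^\top V_s\,g(y).
\]
In model C it has a positive limit $\sigma_s^2(0)$ at the origin, since $g(0+)=(1,-k,k,k(\alpha_2-\alpha_1))^\top$. In model U we also use the asymptotic variance of $\wh\nu_1-\wh\nu_2$,
\[
 v_s=\mathbf e^\top V_s\,\mathbf e,\qquad \mathbf e=(0,0,1,0,-1)^\top.
\]

\subsection{The unconstrained maximisers}

With positive probability every observation is labelled and belongs to class 1. None of the three likelihoods then has a maximiser, so the moments of $\wh\beta$ depend on a convention. We use tail bounds instead. Write $\epsilon_n=(n^{-1}\log n)^{1/2}$ and $\bar S_n=n^{-1}\nabla\ell(\beta)$, where $\beta$ is the true value.

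\begin{lemma}[Concentration and linearisation]\label{lem:mle}
Let $\K$ be a compact subset of $\Theta_0\times\R^2$. In either model and for each $s$, the matrix $\I_s$ is continuous and positive definite on $\K$. The following hold for all $(\theta,\xi)\in\K$ and $n\ge2$, with constants independent of both.
\begin{enumerate}[label=(\alph*)]
\item For $0\le x\le1$,
\[
 \Pr(\text{no maximiser exists, or }\|\wh\beta-\beta\|\ge x)\le Cn^de^{-cnx^2}.
\]
\item For every $b>0$, with probability at least $1-C_bn^{-b}$,
\[
 \|\wh\beta-\beta\|\le C_b\epsilon_n,\qquad
 \|\wh\beta-\beta-\I_s^{-1}\bar S_n\|\le C_b\epsilon_n^2 .
\]
\end{enumerate}
\end{lemma}

Appendix~\ref{app:mle} contains the proof. The lemma also supplies the consistency and nonsingularity that are assumed in Lemma~1 and Theorem~1 of \citet{wu2026}.

\section{Expected error rate at every configuration and asymptotic relative efficiency}\label{sec:risk}

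\subsection{A uniform approximation}

Let $\Ex_{n,s}=\Ex_{n,s}(\theta,\xi)$ be the expected error rate, minus the Bayes error, of the rule given by the sign of $\delta(y;\wh\theta_s)$. With $\Phi$ the standard normal distribution function, define
\begin{equation}\label{eq:G}
 \mathcal G_{n,s}(\theta,\xi)=\int_0^\infty|\pi_1f_1(y)-\pi_2f_2(y)|\,
 \Phi\left\{-\frac{\sqrt n\,|\delta(y;\theta)|}{\sigma_s(y)}\right\}\dd y .
\end{equation}

\begin{theorem}[Uniform representation of the excess error]\label{thm:uniform}
Let $\K$ be a compact subset of $\Theta_0\times\R^2$ and let $b>0$. In either model and for each $s\in\{\CC,\ig,\full\}$, there is a constant $C$ such that
\[
 |\Ex_{n,s}-\mathcal G_{n,s}|\le C\left\{\frac{(\log n)^{7/2}}{\sqrt n}\,\mathcal G_{n,s}+n^{-b}\right\}
\]
for all $(\theta,\xi)\in\K$ and all $n\ge2$.
\end{theorem}

We prove this in Appendix~\ref{app:uniform}. Since the bound is uniform, the parameter may depend on $n$. It therefore covers boundaries that merge, or that escape to $0$ or $\infty$, at any speed.

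\subsection{Exact rates}

\begin{theorem}[Rates at all configurations]\label{thm:rates}
Fix $(\theta,\xi)\in\Theta_0\times\R^2$ and $s\in\{\CC,\ig,\full\}$.
\begin{enumerate}[label=(\alph*)]
\item In the simple configuration, with roots $y_j$, and in either model,
\[
 \Ex_{n,s}\sim\frac1{4n}\sum_j\frac{p_Y(y_j)\sigma_s^2(y_j)}{|\delta_y(y_j)|}.
\]
\item In the tangent configuration,
\[
 \Ex_{n,s}\sim\frac{2^{1/4}\Gamma(5/4)}{3\sqrt\pi}\,
 \frac{p_Y(y_\star)\,\sigma_s(y_\star)^{3/2}}{|\delta_{yy}(y_\star)|^{1/2}}\;n^{-3/4}.
\]
\item In the endpoint configuration,
\[
 \Ex_{n,s}\sim\frac{\pi_1\pi_2\,\sigma_s^2(0)}{4|\pi_1-\pi_2|}\,\frac1n\quad\text{in model C},\qquad
 \Ex_{n,s}\sim\frac{\pi_1\pi_2\,v_s}{16|\pi_1-\pi_2|}\,\frac{\log^2n}{n}\quad\text{in model U}.
\]
\item In the separated configuration, if $k_1=k_2$ and model U is fitted,
\[
 \log\Ex_{n,s}\sim-\frac32\left(\frac{A^2n}{v_s}\right)^{1/3}.
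\]
\item In the remaining separated cases there are $c,C>0$ such that $e^{-Cn}\le\Ex_{n,s}\le e^{-cn}$ for all large $n$.
\end{enumerate}
\end{theorem}

Parts (a)--(c) are proved in Appendix~\ref{app:local}, and parts (d) and (e) in Appendix~\ref{app:separated}. Part (a) is \eqref{eq:source} without its stability and moment hypotheses. The model C formula in (c) is the Weibull counterpart of Proposition~2 of \citet{zhou2026}.

The model U rates in (c) and (d) come from the term $(\wh k_1-\wh k_2)\log y$ in the fitted log-posterior odds. In (d), an error of size $x$ and of the unfavourable sign in $\wh\nu_1-\wh\nu_2$ misclassifies a set of probability about $e^{-|A|/x}$. Such an error has probability about $e^{-nx^2/(2v_s)}$. The stated exponent is the maximum of the sum of these two exponents.

\subsection{Asymptotic relative efficiency}

Because the rates vary, we compare estimators through sample sizes. Let $n'$ be the smallest integer such that $\Ex_{l,\CC}\le\Ex_{n,s}$ for every $l\ge n'$, and put $\ARE_{s:\CC}=\lim_n n'/n$. In the simple configuration this is the ratio of the coefficients in Theorem~\ref{thm:rates}(a), as in \citet{wu2026}.

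\begin{corollary}[Efficiency at nonregular configurations]\label{cor:are}
For $s\in\{\ig,\full\}$,
\[
 \ARE_{s:\CC}=
 \begin{cases}
 \sigma_{\CC}^2(y_\star)/\sigma_s^2(y_\star),&\text{in the tangent configuration},\\
 \sigma_{\CC}^2(0)/\sigma_s^2(0),&\text{in model C with }A=0,\\
 6/(\pi^2\pi_1\pi_2v_s),&\text{in model U with }k_1=k_2\text{ and }AB\ge0.
 \end{cases}
\]
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:rates}(b) and (c), $1/\Ex_{n,s}$ is asymptotic to a function of $n$ divided by the relevant variance. In (d) the same is true of $-\log\Ex_{n,s}$. Each function is regularly varying with positive index and does not depend on $s$. Hence $n'/n$ tends to the ratio of the variances. In model U, $\J_{\CC}$ is block diagonal, and the entry of its inverse for $\nu_i$ is $6/(\pi^2\pi_i)$ \citep[Section~3.2]{wu2026}. Thus $v_{\CC}=6/(\pi^2\pi_1\pi_2)$.
\end{proof}

In the last case, informative missingness is favourable exactly when it improves the estimation of the shape ratio.

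\begin{remark}[Two examples]
Take $(k_1,k_2)=(1,2)$, $\lambda_1=\lambda_2=1$ and $\pi_1=2/3$. This mixture is tangent at $y_\star=1$, where $\delta_{yy}=3$, $p_Y=4/(3e)$ and $\sigma_{\CC}^2=\frac92(1+6/\pi^2)$. The coefficient of $n^{-3/4}$ in $\Ex_{n,\CC}$ is about $0.253$. Next take $k_1=k_2=1$, $(\lambda_1,\lambda_2)=(1,3)$ and $\pi_1=1/4$. This is an endpoint configuration, and fitting model U gives $\Ex_{n,\CC}\sim3\log^2n/(4\pi^2n)$.
\end{remark}

\section{Locally minimax sample rules}\label{sec:minimax}

\subsection{The limiting problem at a double root}

For a single binary decision, an efficient plug-in rule is locally minimax for regret \citep{hirano2009}. A double root leads to a different limiting problem. One observes $X\sim N(u,1)$ and chooses the half-width $w\ge0$ of a central decision interval. The loss is
\begin{equation}\label{eq:loss}
 \mathcal L(u,w)=\int_{\R}(u-z^2)_+\dd z-\int_{-w}^w(u-z^2)\dd z
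 =\tfrac43u_+^{3/2}-2uw+\tfrac23w^3 .
\end{equation}
The plug-in choice $w=\sqrt{X_+}$ has risk
\[
 \Psi_T(u)=\int_{\R}|u-z^2|\,\Phi(-|u-z^2|)\dd z .
\]
Define the universal constant $\mathfrak m=\inf_{w(\cdot)}\sup_u\E_u\mathcal L\{u,w(X)\}$.

\begin{lemma}[Minimax half-width]\label{lem:limit}
The constant $\mathfrak m$ is the supremum of the Bayes risks of finitely supported priors for $u$. It is attained by a nondecreasing function $w_\star$ satisfying $w_\star(x)\le\sqrt{x_+}+(3\mathfrak m)^{1/3}$. Moreover,
\[
 0<\mathfrak m<\max_u\Psi_T(u)<\infty .
\]
\end{lemma}

\subsection{A corrected rule and its optimality}

Let $s\in\{\CC,\full\}$ and write $\wh\phi(t)=\delta(e^t;\wh\theta_s)$. If $\wh k_1\ne\wh k_2$, let $\wh t$ be the stationary point of $\wh\phi$, let $\wh\sigma$ be $\sigma_s(e^{\wh t})$ evaluated at $\wh\beta$, and put
\[
 \wh X=\sgn(\wh k_1-\wh k_2)\,\sqrt n\,\wh\phi(\wh t)/\wh\sigma .
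\]
When $\wh k_1\ne\wh k_2$, $|\wh t|\le\log\log n$ and $|\wh X|\le\log n$, the \emph{corrected rule} assigns $y$ to the class with the larger estimated shape if and only if
\begin{equation}\label{eq:corrected}
 |\log y-\wh t|<n^{-1/4}\bigl\{2\wh\sigma/|\wh\phi''(\wh t)|\bigr\}^{1/2}\,w_\star(\wh X).
\end{equation}
In every other case it is the plug-in rule. It uses no knowledge of the true configuration.

Fix a simple, tangent or endpoint parameter $\beta$, and let $a_n$ be the corresponding right-hand side in Theorem~\ref{thm:rates}(a)--(c). Consider any sequence of possibly randomised rules $\wh{\mathcal C}_n$, based on the completely classified sample if $s=\CC$ and on the partially classified sample if $s=\full$. Write $\Ex_n(\wh{\mathcal C}_n;\beta')$ for the expected excess error under $\beta'$, and set
\[
 \mathcal M(\wh{\mathcal C})=\lim_{R\to\infty}\liminf_{n\to\infty}\
 \sup_{\|\beta'-\beta\|\le R/\sqrt n}a_n^{-1}\Ex_n(\wh{\mathcal C}_n;\beta').
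\]

\begin{theorem}[Local minimax excess error]\label{thm:minimax}
Let $\mathcal M_\star$ equal $1$ in the simple configuration, $2$ in the endpoint configuration, and $\mathfrak m/\Psi_T(0)$ in the tangent configuration.
\begin{enumerate}[label=(\alph*)]
\item Every sequence of rules has $\mathcal M\ge\mathcal M_\star$.
\item The plug-in rule has $\mathcal M=\mathcal M_\star$ in the simple and endpoint configurations. In the tangent configuration it has $\mathcal M=\max_u\Psi_T(u)/\Psi_T(0)>\mathcal M_\star$.
\item The corrected rule has $\mathcal M=\mathcal M_\star$ in all three configurations.
\end{enumerate}
Parts (b) and (c) also hold with $\limsup$ in place of $\liminf$.
\end{theorem}

Appendix~\ref{app:minimax} proves Lemma~\ref{lem:limit} and Theorem~\ref{thm:minimax}. The constant $\mathcal M_\star$ does not depend on $s$. Consequently, in these three configurations, $\ARE_{\full:\CC}$ also compares the local minimax errors of the two sampling schemes.

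\section{Discussion}

We have described the excess error of the three likelihood-based rules at every Weibull mixture with distinct components. The $n^{-1}$ expansion is one limit of the integral \eqref{eq:G}, which remains accurate when boundaries merge or reach the origin. In the leading terms, the missing-label mechanism acts only through $V_s$, and the configuration determines which directions of $V_s$ matter. At a double root, efficient estimation is not sufficient for locally minimax classification.

Three questions remain. We have characterised $\mathfrak m$ and $w_\star$ but have no closed form for them, and we have not quantified the gain from the correction. The exponent in Theorem~\ref{thm:rates}(e) is determined only up to a constant factor. Finally, the results are asymptotic, and we have not assessed their finite-sample accuracy.

\appendix

\section{Proof of the bounds for the likelihood estimators}\label{app:mle}

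In the appendices we work with $T=\log Y$. Write $\phi(t)=\delta(e^t)$, and regard $g,\sigma,r_i,q,\eta$ as functions of $t$. The class densities of $T$ are $\bar f_i=k_ir_ie^{-r_i}$. Put
\[
 \bar p=\pi_1\bar f_1+\pi_2\bar f_2,\qquad
 \chi=\pi_1\bar f_1-\pi_2\bar f_2=\bar p\tanh(\phi/2).
\]
The densities $m_\beta$ are also taken on this scale, and their integrals include the sum over label outcomes. We drop the subscript $s$ and pad vectors such as $g$ and $\mathbf e$ with zeros in the $\xi$ coordinates. A tilde marks a quantity evaluated at a generic parameter $\wt\beta$, and $\Lambda_n(\wt\beta)=\exp\{\ell(\wt\beta)-\ell(\beta)\}$. The positive constants $c$ and $C$ may change from line to line.

\begin{proof}[Proof of Lemma~\ref{lem:mle}]
For $s=\ig$ we prove slightly more. The function $q$ that generates the indicators, and is held fixed in $m_{\wt\beta}$, may be $q(\cdot;\theta',\xi')$ for any $(\theta',\xi')\in\K$, with $\theta'$ unrelated to $\theta$.

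\emph{Step 1: envelopes and separation.} For $\wt\beta$ in any compact set, direct differentiation gives
\begin{equation}\label{eq:envelope}
 m_{\wt\beta}\le C\exp(-c|t|-ce^{ct}),\qquad
 \|\nabla^l\log m_{\wt\beta}\|\le(2+|t|+e^t)^C,\quad l=1,2,3.
\end{equation}
Here we use that the posterior probabilities, and the derivatives of $\log q$ and $\log(1-q)$ in $\eta$, are bounded. The second envelope has uniformly bounded moments of every order. In particular $\I$ is continuous, and the usual identities for the score and Hessian hold.

The density $m_\beta$ determines $\bar p$, then $q$ if it is present, and then each $\pi_i\bar f_i$. It therefore determines $\theta$. For $s=\full$ it also determines $\xi$, because $\phi^2$ is nonconstant on $\Theta_0$. Similarly, if the derivative of $m_\beta$ in a direction $a$ vanishes, so do those of $\bar p$, $q$ and $\pi_i\bar f_i$. The functions $1$, $r_i-1$ and $1+(1-r_i)\log r_i$ are linearly independent, so the $\theta$ part of $a$ is zero. Its $\xi$ part is then zero as well. Hence $\I$ is positive definite.

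It follows that for every compact $\mathcal S\subset\R^d$,
\begin{equation}\label{eq:hellinger}
 \int\bigl(m_{\wt\beta}^{1/2}-m_\beta^{1/2}\bigr)^2\ge c\|\wt\beta-\beta\|^2,\qquad\wt\beta\in\mathcal S,
\end{equation}
uniformly on $\K$. Otherwise the left side divided by $\|\wt\beta-\beta\|^2$ tends to zero along a sequence on which all parameters converge and the unit vectors $(\wt\beta-\beta)/\|\wt\beta-\beta\|$ converge to some $a$. By identifiability, $\wt\beta$ and $\beta$ have the same limit. Fatou's lemma then gives $a^\top\I a=0$ at that limit, a contradiction.

\emph{Step 2: maximal inequalities.} We use the Hellinger-affinity method of \citet{ibragimov1981}. Cover $\mathcal S_x=\{\wt\beta\in\mathcal S:\|\wt\beta-\beta\|\ge x\}$ by at most $Cn^d$ balls of radius $1/n$ centred in $\mathcal S_x$. Let $m^*$ be the supremum of $m_{\wt\beta}$ over one ball. By \eqref{eq:envelope} and \eqref{eq:hellinger},
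\[
 \int m^*\le1+C/n,\qquad \int(m^*m_\beta)^{1/2}\le1-cx^2+C/n .
\]
Taking $n$th powers and summing over the balls gives
\begin{equation}\label{eq:maximal}
 \E\sup_{\mathcal S}\Lambda_n\le Cn^d,\qquad
 \E\sup_{\mathcal S_x}\Lambda_n^{1/2}\le Cn^de^{-cnx^2}.
\end{equation}

\emph{Step 3: localisation of $\theta$.} Call an event \emph{likely} if it has probability at least $1-Ce^{-cn}$. By Hoeffding's inequality, it is likely that each class has at least $cn$ labelled observations with $T$ in each of $[-2,-1]$ and $[1,2]$. It is also likely that $\ell(\beta)\ge-Cn$. This follows from Markov's inequality, since $\E e^{-\ell(\beta)/2}=(\int m_\beta^{1/2})^n$.

The inequality $z-e^z\le-|z|$ gives $\log\bar f_i(t)\le\nu_i-k_i|t-\alpha_i|$ at every parameter, and hence $\log\bar p\le\max_i\nu_i$. For every $\alpha$, one of the two intervals is at distance at least $1+|\alpha|$ from $\alpha$. The factors $q$ and $1-q$ are at most one. On the first event, therefore, for all $\wt\beta$,
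\begin{equation}\label{eq:coercive}
 n^{-1}\ell(\wt\beta)\le\sum_{i=1}^2\bigl\{(\wt\nu_i)_+-c(\wt\nu_i)_-+c\log\wt\pi_i-ce^{\wt\nu_i}(1+|\wt\alpha_i|)\bigr\}.
\end{equation}
The right side tends to $-\infty$ as $\|\wt\theta\|\to\infty$. So it is likely that $\Lambda_n(\wt\beta)\ge1$ forces $\wt\theta$ into a fixed compact set $\mathcal S$.

\emph{Step 4: localisation of $\xi$ when $s=\full$.} Factorise $\Lambda_n=\Lambda_n^{\ig}(\wt\theta)\Lambda_n^{\mathrm{miss}}(\wt q)$, where the second factor is the Bernoulli likelihood ratio of the indicators. Every $\wt\phi$ has at most two monotone pieces. Hence every $\wt q$ has at most four, and its total variation is at most $4$. For each $\epsilon>0$, the $[0,1]$-valued functions with this property are covered by $N(\epsilon)<\infty$ brackets $[q_L,q_U]$ with $\E(q_U-q_L)(T)\le\epsilon$, where $N(\epsilon)$ does not depend on the law of $T$ \citep[Example~19.11]{vaart1998}. On a bracket, bound $\wt q$ by $q_U$ and $1-\wt q$ by $1-q_L$. This gives
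\[
 \E\sup\Lambda_n^{\mathrm{miss}}\le N(\epsilon)(1+\epsilon)^n,
\]
so it is likely that $\sup\Lambda_n^{\mathrm{miss}}\le e^{2\epsilon n}$.

Fix $x>0$ so small that the closed $x$-neighbourhood $\mathcal S'$ of the $\theta$ projection of $\K$ lies in $\Theta_0$. For small enough $\epsilon$, \eqref{eq:maximal} shows that $\sup_{\mathcal S_x}\Lambda_n^{\ig}<e^{-2\epsilon n}$ is likely. Thus it is likely that $\Lambda_n\ge1$ forces $\wt\theta\in\mathcal S'$.

On $\mathcal S'$ the function $\wt\phi^2$ is nonconstant. By compactness there are finitely many pairs of bounded intervals with the following property: for each $\wt\theta\in\mathcal S'$ and some pair $(I_1,I_2)$, the values of $\wt\phi^2$ on $I_1$ and on $I_2$ are bounded by $C$ and are at least $c$ apart. Then
\[
 |\wt\eta(t_1)|+|\wt\eta(t_2)|\ge c\|\wt\xi\|,\qquad t_1\in I_1,\ t_2\in I_2 .
\]
On one of the two intervals, $\wt\eta$ therefore has constant sign and modulus at least $c\|\wt\xi\|/2$. It is likely that each of the finitely many intervals contains at least $cn$ observations with each value of $M$. Since $\log\wt q\le\wt\eta$ and $\log(1-\wt q)\le-\wt\eta$, we then have $\ell(\wt\beta)\le Cn-cn\|\wt\xi\|$. This bounds $\wt\xi$ on $\{\Lambda_n\ge1\}$.

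\emph{Step 5: conclusion.} For each $s$, it is now likely that the nonempty closed set $\{\Lambda_n\ge1\}$ lies in a fixed compact set. A maximiser then exists and belongs to it. Markov's inequality and \eqref{eq:maximal} give (a).

For independent, identically distributed variables with uniformly bounded moments of every order, truncation at $n^{1/4}$ and Bernstein's inequality give
\begin{equation}\label{eq:lln}
 \Pr\Bigl(\Bigl|n^{-1}\sum_jX_j-\E X_1\Bigr|>C_b\epsilon_n\Bigr)\le C_bn^{-b}.
\end{equation}
Part (a) gives the first bound in (b). Apply \eqref{eq:lln} to the entries of the Hessian and to the envelope of the third derivatives. With probability $1-O(n^{-b})$, the likelihood equation becomes $0=\bar S_n-\I(\wh\beta-\beta)+O(\epsilon_n^2)$. This is the second bound.
\end{proof}

\section{Proof of the uniform approximation}\label{app:uniform}

We use the following theorem of \citet{jing2003}. Let $X_1,\dots,X_n$ be independent and identically distributed with mean zero, variance one and $\mu_3=\E|X_1|^3<\infty$. Then, with an absolute implied constant,
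\begin{equation}\label{eq:jsw}
 \Pr\left\{\frac{\sum_jX_j}{(\sum_jX_j^2)^{1/2}}\ge x\right\}
 =\Phi(-x)\left[1+O\left\{\frac{(1+x)^3\mu_3}{\sqrt n}\right\}\right],
 \qquad0\le x\le n^{1/6}\mu_3^{-1/3}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
It suffices to treat large $n$. Let $P_n(t)$ be the probability that the plug-in rule and Bayes' rule disagree at $t$. Then $\Ex_n=\int|\chi(t)|P_n(t)\dd t$. Choose $L_n=C\log n$ so that $\Pr(|T|>L_n)=O(n^{-b})$ on $\K$. The range $|t|>L_n$ contributes $O(n^{-b})$ to both $\Ex_n$ and $\mathcal G_n$. All bounds below are uniform on $\K$ and in $|t|\le L_n$.

In both models $g$ has the entries $1$, $k_1(r_1-1)$ and $k_2(1-r_2)$. Since $\sigma$ is comparable to $\|g\|$,
\begin{equation}\label{eq:sigma}
 c(1+r_1+r_2)\le\sigma(t)\le C(1+|t|)(1+r_1+r_2).
\end{equation}
If $\|\wt\theta-\theta\|\le C_b\epsilon_n$, then $\log(\wt r_i/r_i)=O(\epsilon_n\log n)$. Differentiating \eqref{eq:g} therefore gives
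\begin{equation}\label{eq:curvature}
 \|\nabla_\theta^2\phi(t;\wt\theta)\|\le C(1+|t|)^2(1+r_1+r_2)\le C\sigma(t)\log^2n .
\end{equation}

Put $X_j=g(t)^\top\I^{-1}\nabla\log m_\beta(O_j)/\sigma(t)$. These variables have mean zero, variance one and uniformly bounded moments of every order. Let $N_n$ be their self-normalised sum, as in \eqref{eq:jsw}. Use Lemma~\ref{lem:mle}(b), \eqref{eq:curvature}, and \eqref{eq:lln} for $X_j$ and $X_j^2$. With probability $1-O(n^{-b})$,
\[
 \left|\frac{\sqrt n\{\phi(t;\wh\theta)-\phi(t;\theta)\}}{\sigma(t)}-N_n\right|<\kappa_n,
 \qquad\kappa_n=Cn^{-1/2}\log^3n .
\]
Suppose that $\phi(t)<0$. The case $\phi(t)>0$ is symmetric, and $\chi(t)=0$ when $\phi(t)=0$. With $x=\sqrt n|\phi(t)|/\sigma(t)$,
\[
 \Pr(N_n\ge x+\kappa_n)-O(n^{-b})\le P_n(t)\le\Pr(N_n\ge x-\kappa_n)+O(n^{-b}).
\]
Let $x_n=(2b\log n)^{1/2}$. For $x\le x_n$ apply \eqref{eq:jsw} to both sides. When $x<\kappa_n$, first bound the probability on the right by $1-\Pr(-N_n\ge2\kappa_n)$. The derivative of $\log\Phi(-x)$ has modulus at most $1+|x|$, so
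\begin{equation}\label{eq:pointwise}
 P_n(t)=\Phi(-x)\bigl[1+O\{n^{-1/2}(\log n)^{7/2}\}\bigr]+O(n^{-b}).
\end{equation}
For $x>x_n$, monotonicity of the upper bound shows that $P_n(t)$ and $\Phi(-x)$ are both $O(n^{-b})$. Hence \eqref{eq:pointwise} holds there too. Integrating it against $|\chi|$, whose integral is at most one, proves the theorem.
\end{proof}

\section{Proof of the polynomial rates}\label{app:local}

Fix a simple, tangent or endpoint parameter. We introduce a local coordinate $z\in I$ through $t=t_{nj}(z)$, with one coordinate for each root $t_j$ of $\phi$, or a single one at the endpoint. In the table, $\sigma,\bar p,\phi',\phi''$ are evaluated at $t_j$. We set $\bar\sigma_n=\sigma_s(0)$, the limit as $y\downarrow0$, in model C, and $\bar\sigma_n=\frac12v^{1/2}\log n$ in model U.
\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lccccc}
\toprule
&$I$&$\psi(z)$&$t_{nj}(z)$&$D_{nj}$&$\varsigma_j$\\
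\midrule
Simple&$\R$&$z$&$t_j+\dfrac{z\sigma}{\sqrt n|\phi'|}$&$\dfrac{\bar p\sigma^2}{2n|\phi'|}$&$-\sgn\phi'$\\
Tangent&$\R$&$z^2$&$t_j+\dfrac{z(2\sigma)^{1/2}}{n^{1/4}|\phi''|^{1/2}}$&$\dfrac{\bar p\sigma^{3/2}}{n^{3/4}|2\phi''|^{1/2}}$&$-\sgn\phi''$\\
Endpoint&$(0,\infty)$&$z$&$\dfrac1k\log\dfrac{z\bar\sigma_n}{\sqrt n|B|}$&$\dfrac{\pi_1\pi_2\bar\sigma_n^2}{n|\pi_1-\pi_2|}$&$-\sgn B$\\
\bottomrule
\end{tabular}
\end{center}
Let $\gamma_j=\varsigma_j\lim_n(g/\sigma)\{t_{nj}(z)\}$. This limit does not depend on $z$, and $\gamma_j^\top V\gamma_j=1$. The only case needing comment is the endpoint in model U. There $\log r_i\{t_{n1}(z)\}\sim-\frac12\log n$, so \eqref{eq:g} gives $g=-\frac12\{\mathbf e+o(1)\}\log n$ and $\sigma\sim\bar\sigma_n$.

Define $K(x)=|x|\Phi(-|x|)$ and $\Psi(u)=\int_IK\{u-\psi(z)\}\dd z$.

\begin{lemma}[Local error profile]\label{lem:local}
Let $(\theta_n,\xi_n)=(\theta,\xi)+h_n/\sqrt n$ with $h_n\to h$, and put $u_j=\gamma_j^\top h$. For every $z\in I$,
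\begin{equation}\label{eq:chart}
 D_{nj}^{-1}\,\chi\{t_{nj}(z);\theta_n\}\,t_{nj}'(z)\longrightarrow\varsigma_j\{u_j-\psi(z)\}.
\end{equation}
Moreover, $\Ex_n(\theta_n,\xi_n)=\sum_jD_{nj}\{\Psi(u_j)+o(1)\}$.
\end{lemma}

\begin{proof}
Take $L_n$ as in Appendix~\ref{app:uniform} with $b=2$. Let $\zeta_n(t)$ be $\sqrt n\phi(t)/\sigma(t)$ evaluated at $(\theta_n,\xi_n)$. Functions written without a parameter are evaluated at $(\theta,\xi)$. By \eqref{eq:curvature} and the continuity of $V$, uniformly in $|t|\le L_n$, we have $\sigma(t;\theta_n,\xi_n)/\sigma(t)\to1$ and
\begin{equation}\label{eq:zeta}
 \zeta_n(t)=\{1+o(1)\}\left\{\frac{\sqrt n\,\phi(t)}{\sigma(t)}+\frac{g(t)^\top h}{\sigma(t)}+o(1)\right\}.
\end{equation}
The term $g^\top h/\sigma$ is bounded. Taylor expansion at a root, or the identity $\phi=Be^{kt}$ at the endpoint, gives $\zeta_n\{t_{nj}(z)\}\to\varsigma_j\{u_j-\psi(z)\}$.

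For fixed $t_0$, we have $\bar p(t;\theta_n)/\bar p(t)\to1$ uniformly on $[-L_n,t_0]$. At the endpoint, $A=0$ means that $\pi_1\lambda_1^{-k}=\pi_2\lambda_2^{-k}$, whence
\[
 \lim_{t\to-\infty}\frac{\bar p(t)}{ke^{kt}}=\pi_1\lambda_1^{-k}+\pi_2\lambda_2^{-k}
 =\frac{2|B|\pi_1\pi_2}{|\pi_1-\pi_2|}.
\]
Substitution in $\chi=\bar p\tanh(\phi/2)$ proves \eqref{eq:chart}.

By Theorem~\ref{thm:uniform}, it remains to evaluate $\int|\chi(t;\theta_n)|\Phi\{-|\zeta_n(t)|\}\dd t$ over $|t|\le L_n$. Take a small fixed neighbourhood of each root, or the half-line $t\le0$ at the endpoint. Outside these sets $|\phi|\ge c(1+r_1+r_2)$. Indeed, $|\phi|$ is bounded away from zero there, and $r_1/r_2$ has a limit in $[0,\infty]$ different from one as $t\to\infty$. By \eqref{eq:sigma} and \eqref{eq:zeta}, $|\zeta_n|\ge c\sqrt n/\log n$ on that part of the range. Its contribution is $O(n^{-2})$.

Inside these sets, $|\zeta_n\{t_{nj}(z)\}|\ge c|\psi(z)|-C$. At the endpoint this uses $\sigma(t)\le C\bar\sigma_n$ on $[-L_n,0]$. Also $|\chi|\le\bar p|\phi|/2$ and $K(x)\le e^{-x^2/2}$. After the change of variable and division by $D_{nj}$, the integrand is therefore at most $CK(\zeta_n)\le Ce^{-c\psi(z)^2}$. It converges to $K\{u_j-\psi(z)\}$, and dominated convergence completes the proof.
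\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(a)--(c)]
We have $\int_0^\infty K=1/4$. In the simple configuration, therefore, $\Psi\equiv1/2$. At the endpoint, $\Psi(u)=\int_{-\infty}^uK$, which equals $1/4$ at zero and increases to $1/2$. In the tangent configuration $\Psi=\Psi_T$, and
\[
 \Psi_T(0)=\int_0^\infty x^{1/2}\Phi(-x)\dd x=\frac{2^{3/4}\Gamma(5/4)}{3\sqrt\pi}.
\]
Apply Lemma~\ref{lem:local} with $h_n=0$. To return to the original scale use $\bar p=yp_Y$, $\phi'=y\delta_y$ and, at a stationary point, $\phi''=y^2\delta_{yy}$.
\end{proof}

\section{Proof of the rates in the separated configuration}\label{app:separated}

Both lower bounds use the standard change-of-measure inequality
\begin{equation}\label{eq:kl}
 P'(F)\log\{1/P(F)\}\le\KL(P',P)+\log2,
\end{equation}
which follows by applying the data-processing inequality to the indicator of $F$.

\begin{proof}[Proof of Theorem~\ref{thm:rates}(d)]
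By exchanging the classes we may assume that $A,B>0$. Fix $\epsilon\in(0,1)$.

\emph{Step 1: the error of a nearby rule.} Let $Q(\wt\theta)$ be the excess error under $\theta$ of the rule formed from $\wt\theta$, and put $x=\wt\nu_1-\wt\nu_2$. We claim that for $\wt\theta$ sufficiently close to $\theta$,
\begin{equation}\label{eq:Q}
 Q(\wt\theta)=0\quad\text{if }x\le0,\qquad
 e^{-(1+\epsilon)A/x}\le Q(\wt\theta)\le e^{-(1-\epsilon)A/x}\quad\text{if }x>0 .
\end{equation}
Put $\kappa=\wt k_1-\wt k_2$, $\omega=\wt k_1\wt\alpha_1-\wt k_2\wt\alpha_2$ and $A'=\wt\rho+x-\omega$. Then
\[
 \wt\phi(t)=A'+\kappa t+\wt r_1(t)(e^{\omega-\kappa t}-1).
\]
As $\wt\theta\to\theta$, we have $A'\to A$, $\omega\to k(\alpha_1-\alpha_2)>0$ and $\kappa=kx\{1+o(1)\}$.

Suppose that $\kappa\le0$. For $t>0$ the last term is at least $ct\ge|\kappa|t$. For $t\le0$ it is negative only if $|\kappa t|>\omega$, and then $\wt r_1<A'$. Hence $\wt\phi>0$ everywhere.

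Suppose that $\kappa>0$. Then $\wt\phi>0$ on $(-A'/\kappa,\omega/\kappa)$. For $t<-(1+\epsilon/2)A'/\kappa$ we have $\wt\phi\le-\epsilon A'/2+\wt r_2<0$. Now $\bar p\tanh(A/2)\le\chi\le\bar p$, the probability $\Pr(T\le t)$ is comparable to $e^{kt}$ for $t\le0$, and the upper tail of $T$ decays doubly exponentially. These facts give \eqref{eq:Q}.

\emph{Step 2: a one-sided bound on the Hessian.} We show that for small $r>0$, with probability at least $1-C\exp(-cn^{2/5})$,
\begin{equation}\label{eq:concave}
 \nabla^2\ell(\wt\beta)\le-(1-\epsilon)n\I\qquad\text{whenever }\|\wt\beta-\beta\|\le r .
\end{equation}
Let $W=(2+|T|+e^{kT})^{5/2}$, so that $\E\exp(cW^{2/5})<\infty$ for small $c$. Near $\beta$, each $\log(\pi_i\bar f_i)$ and its first two derivatives are $O(W^{1/2})$. Hence $\nabla^2\log\bar p$ and $\nabla^2\eta$ are $O(W)$. The Bernoulli log likelihood has Hessian $(M-q)\nabla^2\eta-q(1-q)\nabla\eta\nabla\eta^\top$, whose second term is negative semidefinite. Thus the largest eigenvalue of $\nabla^2\log m_{\wt\beta}$ is at most $CW$.

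For a unit vector $a$, let $X$ be the supremum of
\[
 a'^{\top}\{\nabla^2\log m_{\wt\beta}(O)+(1-\epsilon)\I\}a'
\]
over $(a',\wt\beta)$ in a neighbourhood of $(a,\beta)$. Then $X\le CW$, and $X$ has moments of every order by \eqref{eq:envelope}. By dominated convergence, $\E X<0$ if the neighbourhood is small enough. Put $X'=X\mathbf 1\{W\le n\}$ and $\mu=c_0n^{-3/5}$, so that $\mu X'\le Cc_0W^{2/5}$. For small $c_0$ and large $n$,
\[
 \E e^{\mu X'}\le1+\mu\E X'+\mu^2\E\{X^2\exp(Cc_0W^{2/5})\}\le1-c\mu .
\]
For the $n$ sample copies of $X$, it follows that
\[
 \Pr\Bigl(\sum_jX_j\ge0\Bigr)\le n\Pr(W>n)+e^{-cn\mu}\le C\exp(-cn^{2/5}).
\]
A finite cover of the unit sphere gives \eqref{eq:concave}.

\emph{Step 3: the upper bound.} Decrease $r$ so that \eqref{eq:Q} holds on the ball of radius $r$. Let $G$ be the event that \eqref{eq:concave} holds and that $\wh\beta$ is a maximiser in this ball. By Lemma~\ref{lem:mle}(a), $\Pr(G^c)\le C\exp(-cn^{2/5})$. Write $\Delta=\wh\beta-\beta$ and $\wh x=\mathbf e^\top\Delta=\wh\nu_1-\wh\nu_2$. On $G$, Taylor expansion about $\wh\beta$ and the Cauchy--Schwarz inequality give
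\[
 \log\Lambda_n(\wh\beta)\ge\tfrac12(1-\epsilon)n\Delta^\top\I\Delta\ge(1-\epsilon)\frac{n\wh x^2}{2v}.
\]
The function $A/x+nx^2/(2v)$ is minimised over $x>0$ at $x_n=(Av/n)^{1/3}$. Its minimum is $\Gamma_n=\frac32(A^2n/v)^{1/3}$. By \eqref{eq:Q}, $Q(\wh\theta)\le\Lambda_n(\wh\beta)e^{-(1-\epsilon)\Gamma_n}$ on $G$. The first inequality in \eqref{eq:maximal} now yields
\[
 \Ex_n\le Cn^de^{-(1-\epsilon)\Gamma_n}+C\exp(-cn^{2/5}).
\]

\emph{Step 4: the lower bound.} Let $P$ and $P'$ be the laws of the sample under $m_\beta$ and $m_{\beta_n}$, where $\beta_n=\beta+x_n\I^{-1}\mathbf e/v$. By Taylor expansion and \eqref{eq:envelope}, $\KL(P',P)\sim nx_n^2/(2v)$. The event $F=\{\|\wh\beta-\beta_n\|\le n^{-2/5}\}$ has $P'(F)\to1$ by Lemma~\ref{lem:mle}(a). For $s=\ig$ this uses the extension stated at the start of the proof of that lemma. On $F$ we have $\wh x=x_n\{1+o(1)\}$. Hence \eqref{eq:kl} and \eqref{eq:Q} give $\log\Ex_n\ge-\{1+\epsilon+o(1)\}\Gamma_n$. Since $\epsilon$ is arbitrary, the two bounds prove (d).
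\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(e)]
All parameters of the fitted model near $\theta$ give the same constant rule. In model C this holds because $AB>0$ is an open condition. For unequal shapes it holds because the extreme value of $\phi$ is nonzero and is continuous in $\theta$. Lemma~\ref{lem:mle}(a) gives the upper bound.

For the lower bound, change only $\rho$ to obtain a parameter $\beta'$ at which $\phi$ has the opposite sign throughout $[0,1]$. Let $F$ be the event that $\wh\beta$ lies in a small fixed neighbourhood of $\beta'$. On $F$ the excess error under $\theta$ is bounded away from zero. Under $m_{\beta'}$ the probability of $F$ tends to one, and the divergence between the sample laws is $O(n)$. By \eqref{eq:kl}, $\Pr(F)\ge e^{-Cn}$.
\end{proof}

\section{Proof of the minimax results}\label{app:minimax}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
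We follow the classical least-favourable-prior argument. For a finitely supported prior $\Pi$, let $U\sim\Pi$ and $\bar U=\E(U\mid X)$. By \eqref{eq:loss}, the Bayes rule is $w_\Pi=\bar U_+^{1/2}$ and the Bayes risk is
\begin{equation}\label{eq:bayes}
 \mathcal B(\Pi)=\tfrac43\E\bigl(U_+^{3/2}-\bar U_+^{3/2}\bigr).
\end{equation}
The rule $w_\Pi$ is nondecreasing, since the derivative of the posterior mean is the posterior variance. Let $\mathfrak m_0=\sup_\Pi\mathcal B(\Pi)$. Then $0<\mathfrak m_0\le\mathfrak m\le\sup\Psi_T$.

For $u>0$,
\begin{equation}\label{eq:factor}
 \mathcal L(u,w)=\tfrac23(w-\sqrt u)^2(w+2\sqrt u)\le\tfrac43u^{-1/2}(w^2-u)^2 .
\end{equation}
Hence $\Psi_T(u)\to0$ as $u\to\infty$. By dominated convergence, $\Psi_T$ is continuous and also tends to zero as $u\to-\infty$. It therefore has a finite positive maximum.

Write $\mathcal R(u,w)=\E_u\mathcal L\{u,w(X)\}$. For a finite set $F$, let $\Pi$ maximise the continuous function $\mathcal B$ over priors on $F$. For $u\in F$, let $\Pi_\epsilon$ mix $\Pi$ with weight $\epsilon$ at $u$. Then
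\[
 \mathcal B(\Pi)\ge\mathcal B(\Pi_\epsilon)\ge(1-\epsilon)\mathcal B(\Pi)+\epsilon\mathcal R(u,w_{\Pi_\epsilon}).
\]
As $\epsilon\to0$, $w_{\Pi_\epsilon}\to w_\Pi$ pointwise. Fatou's lemma gives $\mathcal R(u,w_\Pi)\le\mathfrak m_0$ for all $u\in F$.

Let $F$ increase to the rationals. By Helly's selection theorem, a subsequence of these rules converges pointwise to a nondecreasing $w_\star$ with values in $[0,\infty]$. With $\mathcal L(u,\infty)=\infty$, Fatou's lemma gives $\mathcal R(u,w_\star)\le\mathfrak m_0$, first for rational $u$ and then for all $u$. Thus $w_\star$ is finite and minimax, and $\mathfrak m=\mathfrak m_0$. If $x>0$ and $w_\star(x)\ge\sqrt x$, then monotonicity and \eqref{eq:factor} give
\[
 \mathfrak m\ge\mathcal R(x,w_\star)\ge\tfrac12\mathcal L\{x,w_\star(x)\}\ge\tfrac13\{w_\star(x)-\sqrt x\}^3 .
\]
This proves the growth bound for $x>0$, and monotonicity extends it to $x\le0$.

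For the strict inequality, let $R>0$, and set $w_R(x)=\sqrt R$ on $(R,R+1)$ and $w_R(x)=\sqrt{x_+}$ elsewhere. The loss is strictly increasing in $w$ for $w\ge\sqrt{u_+}$. Hence $\mathcal R(u,w_R)<\Psi_T(u)$ for every $u\le R$. This risk is continuous in $u$ and vanishes at $-\infty$, so its supremum over $u\le R$ is less than $\max\Psi_T$. For $u\ge R$ we have $|w_R(X)^2-u|\le|X-u|+1$, and \eqref{eq:factor} gives $\mathcal R(u,w_R)\le\frac{16}3R^{-1/2}$. For large $R$, therefore, $\mathfrak m\le\sup_u\mathcal R(u,w_R)<\max\Psi_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
In the notation of Appendix~\ref{app:local}, $a_n=\Psi(0)\sum_jD_{nj}$. The weights $d_j=D_{nj}/a_n$ do not depend on $n$, and their sum is $1/\Psi(0)$.

(a) Let $\Pi$ be a compactly supported prior for $h\in\R^d$. Let $\Lambda_{n,h}$ and $\chi_h$ denote $\Lambda_n$ and $\chi$ evaluated at $\beta+h/\sqrt n$. Choosing the better class separately at each $t$ shows that the $\Pi$-average excess error of any rule is at least
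\begin{equation}\label{eq:bayeslower}
 \int\E_\beta\min\left\{\int\Lambda_{n,h}\,\chi_h(t)_+\dd\Pi(h),\ \int\Lambda_{n,h}\,\chi_h(t)_-\dd\Pi(h)\right\}\dd t .
\end{equation}
By \eqref{eq:envelope}, uniformly on the support of $\Pi$,
\[
 \log\Lambda_{n,h}=h^\top\sqrt n\bar S_n-\tfrac12h^\top\I h+o_p(1),
\]
and $\sqrt n\bar S_n$ converges in law to $N(0,\I)$. The convergence \eqref{eq:chart} is also uniform on this support, since it holds along every convergent sequence $h_n$.

Let $H\sim\Pi$ and $U_j=\gamma_j^\top H$. Let $\bar U_j$ be the posterior mean of $U_j$ given one observation from $N(H,\I^{-1})$. Restrict \eqref{eq:bayeslower} to bounded ranges of the local coordinates, whose images are disjoint for large $n$. Apply Fatou's lemma to the expectation and to the integral over $z$, and then let the ranges increase to $I$. Using $\min(x,x')=x-(x-x')_+$, we obtain
\[
 \mathcal M\ge\sum_jd_j\int_I\E\bigl[\{U_j-\psi(z)\}_+-\{\bar U_j-\psi(z)\}_+\bigr]\dd z .
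\]

In the simple configuration each integral equals $\frac12\E(U_j-\bar U_j)^2$. The same holds at the endpoint if $U_1\ge0$. Take $\Pi$ with a smooth compactly supported density and finite Fisher information $\I_\Pi$. The van Trees inequality \citep{gill1995} gives
\[
 \E(U_j-\bar U_j)^2\ge\gamma_j^\top(\I+\I_\Pi)^{-1}\gamma_j .
\]
Dilating $\Pi$ makes the right side approach $\gamma_j^\top V\gamma_j=1$. A translation ensures $U_1\ge0$ without changing $\I_\Pi$. Hence $\mathcal M\ge1/\{2\Psi(0)\}$, which is $1$ or $2$ respectively.

In the tangent configuration take $H=U\I^{-1}\gamma_1$, with $U$ finitely supported. Then $U_1=U$, and the Gaussian observation reduces by sufficiency to $X\sim N(U,1)$. The integral equals \eqref{eq:bayes}, so Lemma~\ref{lem:limit} gives $\mathcal M\ge\mathfrak m/\Psi_T(0)$.

(b) By Lemma~\ref{lem:local} and compactness, the normalised supremum for the plug-in rule converges to $\sup_{\|h\|\le R}\sum_jd_j\Psi(\gamma_j^\top h)$. As $R\to\infty$ this tends to $\sup\Psi/\Psi(0)$. The values of $\Psi$ found in Appendix~\ref{app:local}, together with Lemma~\ref{lem:limit}, give the claim.

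(c) Let the true parameter be $\beta_n=\beta+h_n/\sqrt n$ with $h_n\to h$. We work on the event of Lemma~\ref{lem:mle}(b) with $b=2$. Its complement contributes $O(n^{-2})=o(a_n)$, and on it $\|\wh\beta-\beta\|=O(\epsilon_n)$.

In the simple configuration with $k_1\ne k_2$, the extreme value of $\phi$ is nonzero, so $|\wh X|\ge c\sqrt n$. If $k_1=k_2$ and $|t|\le\log\log n$, then $|\phi'(t)|\ge c(\log n)^{-k}$, while $|\wh\phi'(t)-\phi'(t)|\le\epsilon_n(\log n)^C$. So $\wh\phi$ has no stationary point in that range. In both cases the corrected rule equals the plug-in rule for large $n$, and (b) applies.

Consider the tangent configuration, and put $u_n=\gamma_1^\top h_n\to u$. By the implicit function theorem, the stationary point of $\phi$ is smooth in the parameter, and the extreme value has gradient $g$ evaluated at that point. Lemma~\ref{lem:mle}(b) gives, uniformly on our event,
\[
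 \wh X=u_n+N_n+o(1),\qquad|\wh X|\le C(\log n)^{1/2}.
\]
Here $N_n$ is a normalised sum of scores with mean zero and variance one. It converges in law to $N(0,1)$ by Lyapunov's theorem. In particular, \eqref{eq:corrected} is used for large $n$.

In the coordinate $z$, the interval \eqref{eq:corrected} has endpoints $\pm w_\star(\wh X)+O(n^{1/4}\epsilon_n)$. The central Bayes region under $\beta_n$ is empty or lies in a bounded range of $z$, because $\phi(\cdot;\theta_n)$ has a single stationary point. Taylor expansion shows that \eqref{eq:chart}, with $u_n$ in place of $u_1$, holds with error $O(n^{-1/4}\log^3n)$ on $|z|\le\log n$. The excess error given the sample is therefore
\[
 D_{n1}\bigl[\mathcal L\{u_n,w_\star(\wh X)\}+o(1)\bigr],
\]
uniformly on our event. The loss is at most $C(1+|N_n|^{3/2})$, so it is uniformly integrable. The function $w_\star$ has only countably many discontinuities. It follows that the expected excess error divided by $D_{n1}$ tends to $\mathcal R(u,w_\star)\le\mathfrak m$. Compactness of $\{\|h\|\le R\}$ gives the upper bound $\mathfrak m/\Psi_T(0)$, and part (a) gives equality.
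\end{proof}

\end{document}
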